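# Nonparametric Estimation of Jump Diffusion Volatility on the Real Line at a Fixed Sampling Interval

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the separation of diffusive volatility from jumps when the sampling interval does not shrink. The process is a scalar jump diffusion on the real line with bounded smooth coefficients and volatility bounded away from zero. It need not be stationary. For Lipschitz jump densities with lighter than exponential tails, one transition kernel determines the volatility, the drift and the jump intensity, although the total volatility can be aliased. For Gaussian jumps with intensity bounded away from zero and coefficients of known Hölder smoothness at least four, a positive minimum distance estimator is shown to have errors governed by the number of visits to the region of interest. Under mean reversion its uniform rates on compact sets are minimax for all three functions. In that setting a volatility function of smoothness $s$ can be estimated at the rate available with known drift and jumps if and only if the drift has smoothness at least $3s-1$.

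*Keywords:* Adaptiveness; Aliasing; Jump diffusion; Low frequency data; Minimax rate; Nonstationarity; Volatility. (*JEL Classification:* C14; C22; C58.)

## 1 Introduction

The division of volatility between diffusion and jumps matters for pricing and hedging, and estimates of it disagree. Johannes (2004) attributed more than half of the volatility of Treasury bill rates to jumps. Phillips and Xu (2010) fitted the same model with their tilted variance estimator and found about one third. For heteroskedastic regression they showed that their estimator is non-negative and adaptive to the unknown mean, in the sense of Fan and Yao (1998). They left its theory in the jump diffusion model open.

These studies match conditional moments of the increments to their infinitesimal limits. The supporting theory (Bandi and Nguyen, 2003) allows nonstationarity but requires the sampling interval $\Delta$ to vanish, as do threshold methods (Mancini and Renò, 2011). When $\Delta$ is fixed, the moment estimators are in general inconsistent. Even identification is in doubt, because different continuous time models can have the same discrete time law (Phillips, 1973, Hansen and Sargent, 1983). Reversibility removes this aliasing problem for stationary scalar diffusions (Hansen and Scheinkman, 1995), but jumps destroy reversibility.

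This paper treats the model on the real line, for any fixed $\Delta$, with bounded smooth coefficients and non-degenerate volatility. There are three results. First, the volatility, drift and jump intensity are identified, even when the jump density is unknown and state dependent, provided it is Lipschitz with lighter than exponential tails. Second, for Gaussian jumps with intensity bounded below and coefficients with at least four derivatives, we construct a positive estimator and bound its errors without any stationarity or mixing condition. Third, under mean reversion the bounds are minimax for every combination of the three smoothness indices. This yields a necessary and sufficient condition for the volatility rate to be adaptive to the unknown drift and jumps.

The closest earlier work is Gobet, Hoffmann and Reiß (2004). Following the spectral approach of Hansen, Scheinkman and Touzi (1998) and Kessler and Sørensen (1999), they found minimax rates for a stationary reflecting diffusion without jumps, with a drift one derivative rougher than the volatility. They left the real line open. Söhl and Trabs (2016), Chorowski (2018) and Nickl (2024) obtained further results for reversible diffusions. With jumps, Neumann and Reiß (2009) treated Lévy processes, whose coefficients are constant. Koskela, Spanò and Jenkins (2019) proved posterior consistency when the volatility is known, up to the set of models sharing a transition operator. In our setting the transition operator is not self-adjoint and may have no isolated eigenvalue. We work with an analytic family of exponentially growing eigenfunctions, and exclude aliases by analytic continuation and a comparison of growth rates.

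Section 2 describes the model and the estimator and states the results. Section 3 discusses their limits. The appendix contains the proofs.

## 2 Main Results

### 2.1 The jump diffusion model

Between jumps the process has drift $\mu(x)$ and volatility $\sigma(x)$. It jumps from $x$ into $\mathrm dy$ at rate $k(x,y)\mathrm dy$, so the jump intensity is $\lambda(x)=\int k(x,y)\mathrm dy$ and the generator is

$$Lf(x)=\tfrac12\sigma^2(x)f''(x)+\mu(x)f'(x)+\int[f(y)-f(x)]k(x,y)\,\mathrm dy. \tag{1}$$

The total volatility is $\sigma^2(x)+\int(y-x)^2k(x,y)\mathrm dy$. We observe the process at times $0,\Delta,\dots,n\Delta$ and call the observations $X_0,\dots,X_n$. The transition operator is $P=e^{\Delta L}$, with density $p(x,y)$. The model used for the log short rate by Johannes (2004) and Phillips and Xu (2010) has Gaussian jumps,

$$k(x,y)=\lambda(x)(2\pi\tau)^{-1/2}e^{-(y-x)^2/(2\tau)}. \tag{2}$$

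Let $C^\alpha$ be the Hölder space of bounded functions on $\mathbb R$. For an integer $\alpha$ this means $\alpha$ bounded weak derivatives. Call a continuous kernel $k$ *regular* if it is Lipschitz in $y$ and $e^{\Gamma|x-y|}(|k|+|\partial_yk|)$ is bounded for every $\Gamma$.

**Assumption 1.** $\sigma^2\in C^3$, $\inf\sigma^2>0$, $\mu\in C^2$, $\lambda\in C^1$, and $k\ge0$ is regular.

**Assumption 2.** The jumps follow (2) and $\theta=(\sigma^2,\mu,\lambda,\tau)$ belongs to

$$\Theta=\{\|\sigma^2\|_{C^s},\ \|\mu\|_{C^r},\ \|\lambda\|_{C^\nu},\ \tau\le M;\quad \sigma^2,\lambda,\tau\ge1/M\},$$

where $s,r,\nu\ge4$ and $M$ are given.

### 2.2 Identification

**Theorem 1.** *Suppose two models satisfy Assumption 1 and have the same transition kernel at some $\Delta>0$. Then they have the same $\sigma^2$, $\mu$ and $\lambda$. If both have the form (2) and $\lambda\not\equiv0$, they also have the same $\tau$.*

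**Remark 1.** Under Assumption 1 alone the total volatility is not identified. Take orthonormal $e_1,e_2\in C_c^\infty(-1,1)$ with disjoint supports, $\int e_1=\int e_2=0$ and $\int ye_2(y)\mathrm dy\neq0$. Let $\Pi$ be the orthogonal projection onto their span, and let $0\le\chi\in C_c^\infty$ equal one on $[-1,1]$. Put

$$L_cf=(I-\Pi)[(I-\Pi)f]''+R\chi\int\chi(y)[f(y)-f]\,\mathrm dy+c\,(\langle f,e_2\rangle e_1-\langle f,e_1\rangle e_2).$$

The first and third terms add up to $f''$ plus an integral operator that annihilates constants and has a smooth kernel supported in $[-1,1]^2$. So for large $R$ both $L_0$ and $L_{2\pi/\Delta}$ satisfy Assumption 1. The operator $L_0$ is self-adjoint and acts as a scalar on the range of $\Pi$, so it commutes with the third term. That term generates a full rotation in time $\Delta$ when $c=2\pi/\Delta$. The two models therefore have the same $P$. On the support of $e_1$ their total volatilities differ by $(2\pi/\Delta)e_1(x)\int(y-x)^2e_2(y)\mathrm dy\not\equiv0$.

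### 2.3 The estimator

Let $\mathcal I_n$ consist of $\mathbb R$ and the intervals $(x,x']$ with endpoints in $n^{-1}\mathbb Z\cap[-n,n]$. The observed and predicted numbers of transitions from $I$ to $I'$ are

$$Z(I,I')=\sum_{i=1}^n1_I(X_{i-1})1_{I'}(X_i),\qquad E_\theta(I,I')=\sum_{i=1}^n1_I(X_{i-1})\int_{I'}p_\theta(X_{i-1},y)\,\mathrm dy.$$

Define

$$\widehat\theta\in\arg\min_{\theta\in\Theta}\ \max_{I,I'\in\mathcal I_n}\Big|\sqrt{Z(I,I')}-\sqrt{E_\theta(I,I')}\Big|. \tag{3}$$

The set $\Theta$ is compact under locally uniform convergence and the criterion is continuous (Lemma A1), so a measurable minimizer exists. The estimates $\widehat\sigma^2$, $\widehat\lambda$ and $\widehat\tau$ are positive in every sample. The moment method does not ensure this even with tilted weights, since it obtains $\widehat\sigma^2$ by subtraction. No bandwidth appears because the fit is checked at all scales together, an idea familiar from multiresolution regression (Davies and Kovac, 2001).

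### 2.4 Limit theory

Fix $A\ge1$ and write $\|f\|_A=\sup_{|x|\le A}|f(x)|$. Let $N$ be the number of $X_0,\dots,X_{n-1}$ in $(-1,1]$, and put

$$\epsilon=\frac{\log n}{N+\log n},\qquad s_*=\max(s,r+1),$$

$$\gamma_\sigma=\min\Big\{\frac s{2s+1},\frac{s_*}{2s_*+3}\Big\},\qquad \gamma_\mu=\min\Big\{\frac r{2r+3},\frac{s_*-1}{2s_*+3}\Big\},\qquad \gamma_\lambda=\frac{\nu}{2\nu+5}.$$

**Theorem 2.** *Under Assumption 2 there is $C=C(s,r,\nu,M,\Delta,A)$ such that, for every $\theta\in\Theta$, every law of $X_0$ and every $n\ge3$, with probability at least $1-1/n$,*

$$\|\widehat\sigma^2-\sigma^2\|_A\le C\epsilon^{\gamma_\sigma},\quad \|\widehat\mu-\mu\|_A\le C\epsilon^{\gamma_\mu},\quad \|\widehat\lambda-\lambda\|_A\le C\epsilon^{\gamma_\lambda},\quad |\widehat\tau-\tau|\le C\epsilon^{1/2}.$$

Let $\Theta_{mr}$ be the mean reverting part of $\Theta$, defined by $\operatorname{sign}(x)\mu(x)\le-1/M$ for $|x|\ge M$. We call $r_n$ the minimax rate if some estimator has error $O_p(r_n)$ uniformly over the class and, for some $c>0$, $\liminf_n\inf\sup_\theta\Pr_\theta(\text{error}\ge cr_n)>0$, the infimum being over all estimators.

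**Theorem 3.** *Let Assumption 2 hold with $M$ larger than a constant depending on $r$. Let $X_0$ have a fixed law with bounded density and finite variance.*

*(i) Over $\Theta_{mr}$ and in the norm $\|\cdot\|_A$, the minimax rates for $\sigma^2$, $\mu$ and $\lambda$ are $(\log n/n)^{\gamma_\sigma}$, $(\log n/n)^{\gamma_\mu}$ and $(\log n/n)^{\gamma_\lambda}$. The estimator (3) attains all three.*

*(ii) If $\mu$, $\lambda$ and $\tau$ are revealed to the statistician, the minimax rate for $\sigma^2$ is $(\log n/n)^{s/(2s+1)}$. The same rate is attainable without this information if and only if $r\ge3s-1$.*

**Remark 2.** Theorem 2 gives consistency whenever $N/\log n\to\infty$ in probability. The count $N$ plays the role that local time plays in Bandi and Nguyen (2003). For example, $N$ is of order $\sqrt n$ when the true coefficients are constant and the drift is zero.

**Remark 3.** In regression with an equispaced design, the variance rate is adaptive as soon as the mean has smoothness $s/(4s+2)$ (Wang et al., 2008). Here the drift must be almost three times smoother than the volatility. The fine detail of $\sigma^2$ is directly visible in $y\mapsto p(x,y)$, but the leading effect of a change in $\sigma^2/2$ is cancelled when its derivative is added to the drift. Smoothness of the drift limits this cancellation.

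**Remark 4.** When $r=s-1$, the exponents for $\sigma^2$ and $\mu$ are $s/(2s+3)$ and $(s-1)/(2s+3)$. These are the exponents of Gobet, Hoffmann and Reiß (2004), so the jumps and the unbounded state space leave them unchanged. Those authors remark that their results carry over to smoother drifts. In the present model a smoother drift strictly improves the volatility rate, until $r=3s-1$.

**Remark 5.** Under the conditions of Theorem 3, the total volatility $\sigma^2+\lambda\tau$ and the jump share $\lambda\tau/(\sigma^2+\lambda\tau)$ have minimax exponent $\min(\gamma_\sigma,\gamma_\lambda)$. The upper bound follows by substitution. The lower bound follows because each family of alternatives in the proof changes at most one of $\sigma^2$ and $\lambda$. When $s=r=\nu$, the diffusive part is therefore estimated faster than the total.

## 3 Concluding Remarks

In the Gaussian jump model of Assumption 2, a long record at a fixed frequency reveals the division of volatility in any region that is visited often enough. The main step is a locality property (Lemma A4): in suitable weak norms, the coefficients near a point depend in a Lipschitz way on the transition law, and distant transitions are discounted at any prescribed exponential rate.

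The results have limits. Bounded drift excludes linear mean reversion in the tails, and the jumps have finite activity and light tails. The estimator uses the smoothness indices and the bound $M$. We give no limit distribution, algorithm or numerical evidence for it.

## Appendix

Write $a=\sigma^2/2$ and $b=\mu$. Let $J$ be convolution with the $\mathcal N(0,\tau)$ density and $\dot J=\partial_\tau J$, so that $\dot Jf=Jf''/2$. The operator $J$ is injective on exponentially bounded functions, by uniqueness of the Laplace transform of $f(y)e^{-y^2/(2\tau)}$. A tilde marks a second model, $\delta a=\tilde a-a$ and so on, and $D=\tilde L-L$. A star denotes the transpose with respect to Lebesgue measure.

Let $\Theta_0\supset\Theta$ be the class with $s=r=\nu=4$ and a suitably enlarged $M$. It is translation invariant and compact under locally uniform convergence. Constants are uniform over $\Theta_0$.

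Call $\mathcal Lf=af''+bf'+cf+Kf$ *admissible* if $a\in C^3$, $\inf a>0$, $b\in C^2$, $c\in C^1$ and $K$ has a regular kernel. Under Assumption 1, $L$ is admissible. On $\Theta_0$ so is $L^*f=(af)''-(bf)'-\lambda f+J(\lambda f)$. For Lipschitz $\phi$, let $H^j_\phi=\{f:e^{-\phi}f^{(i)}\in L^2,\ i\le j\}$ and $L^2_\phi=H^0_\phi$. Standard facts on semigroups are taken from Engel and Nagel (2000). The use of exponential weights follows Davies (1989).

**Lemma A1.** *(i) An admissible operator generates an analytic semigroup on each $L^2_\phi$, with domain $H^2_\phi$. The semigroups for different $\phi$ agree.*

*(ii) On $\Theta_0$, for every $\Gamma$, the functions $e^{\Gamma|x-y|}\partial_x^ip$, $i\le6$, are bounded in $L^2(\mathrm dx)$, and $e^{\Gamma|x-y|}\partial_y^ip$, $i\le4$, are bounded in $L^2(\mathrm dy)$. In particular*

$$p+|\partial_xp|+|\partial_yp|\le C_\Gamma e^{-\Gamma|x-y|}. \tag{4}$$

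*Also $p(x,y)\ge c_R>0$ for $|x-y|\le R$.*

*(iii) If $\theta_j\to\theta$ in $\Theta_0$, $x_j\to x$ and $\psi\in C_c^\infty$, then $p_j(x_j,\cdot)\to p(x,\cdot)$ and $e^{tL_j^*}\psi\to e^{tL^*}\psi$ in every $H^3_\phi$, the latter boundedly in $t\in[0,\Delta]$.*

**Proof.** (i) We may mollify $\phi$. Conjugation by $e^\phi$ then gives the self-adjoint operator $f\mapsto(af')'$, plus a first order term with bounded coefficient, plus a bounded operator. Such a sum generates an analytic semigroup with domain $H^2$. Any two of the weighted spaces embed in a third, which gives consistency. For (1) we obtain the transition semigroup, since both are given by the same perturbation series in the jump part.

(ii) Solving for $f''$ shows that the domains of $L^3$ and $(L^*)^2$ embed in $H^6_\phi$ and $H^4_\phi$. By analyticity, $e^{\Delta L/2}$ and $e^{\Delta L^*/2}$ map $L^2_\phi$ boundedly into these spaces. With $\phi=\Gamma|\cdot-x|$, Sobolev embedding and duality bound the half-step density $p_{\Delta/2}(x,\cdot)$ in $L^2_{-\phi}$. Applying $e^{\Delta L^*/2}$ bounds $p(x,\cdot)$ in $H^4_{-\phi}$. The other variable is treated symmetrically. Finally, $p$ is at least $e^{-\Delta\sup\lambda}$ times the transition density without jumps. For uniformly parabolic equations with bounded coefficients the latter has a Gaussian lower bound (Aronson, 1968).

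(iii) The generators converge strongly on $H^2$, so the semigroups converge strongly by the Trotter–Kato theorem. With (4) this identifies the limits. Both sequences are bounded in every $H^4_\phi$, the second because $\psi$ is in the domain of $(L_j^*)^2$. They are therefore precompact in every $H^3_\phi$. ∎

The next lemma adapts the classical construction of Jost solutions to a nonlocal operator. For admissible $\mathcal L$ and $\kappa\ge3$ put

$$\xi(x)=\int_0^xa^{-1/2},\qquad \rho(x)=\exp\Big(-\int_0^x\frac{b-a'/2}{2a}\Big),\qquad W=e^{(\kappa+1)\xi+\kappa|\xi|}.$$

**Lemma A2.** *There is $R$ such that the following holds on $\Omega=\{w:|\operatorname{Re}w-\kappa-1|<1,\ \operatorname{Im}w>R\}$. The solutions of $\mathcal Lu=w^2u$ with $u=O(\rho W)$ are the multiples of a nowhere vanishing function $u_w$. It is analytic in $w$, with $u_w(0)=1$ and $|u_w|\le\rho We^{-(\kappa-2)|\xi|}$. Uniformly in $x$, the function $m_w=\partial_\xi\log(u_w/\rho)$ satisfies*

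$$m_w=w+O(|w|^{-1}),\qquad\partial_wm_w=1+O(|w|^{-1}), \tag{5}$$

*and for any operator $K_1$ with a regular kernel,*

$$u_w'/u_w=w/\sqrt a+O(1),\qquad u_w''/u_w=w^2/a+O(|w|),\qquad K_1u_w/u_w=O(|w|^{-1}). \tag{6}$$

**Proof.** In the variable $\xi$, the function $z=u/\rho$ solves $z''+(V+K)z=w^2z$. Here $V$ is bounded and Lipschitz, and the transformed $K$ again has a regular kernel. Use the norm $\sup|z|/W$, in which $V+K$ is bounded. For $|\operatorname{Re}w-\kappa-1|<2$ define

$$G_wf(\xi)=\frac1{2w}\Big[\int_{-\infty}^\xi e^{-w(\xi-t)}f(t)\mathrm dt-\int_0^\xi e^{w(\xi-t)}f(t)\mathrm dt\Big].$$

Then $(G_wf)''=w^2G_wf-f$. Since $\operatorname{Re}w$ lies between the exponents $1$ and $2\kappa+1$ of $W$, at distance at least one from each, $\|G_w\|\le C/|w|$. The solutions of $z''=w^2z$ with finite norm are the multiples of $e^{w\xi}$. The equation is thus equivalent to $z=\text{const}\cdot e^{w\xi}+G_w(V+K)z$. For large $|w|$ the Neumann series shows that its solutions are the multiples of a function $z=e^{w\xi}+O(|w|^{-1})W$, analytic in $w$.

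For this function $z(0)=1+O(|w|^{-1})$ and

$$z'(0)-wz(0)=-\int_{-\infty}^0e^{wt}\,(V+K)z(t)\,\mathrm dt.$$

Integration by parts shows that any regular kernel maps $e^{w\xi}$ to a function of norm $O(|w|^{-1})$, and that $\int_{-\infty}^0e^{2wt}V(t)\mathrm dt=O(|w|^{-1})$. This proves the first part of (5) and the last part of (6) at $\xi=0$.

The set of functions of finite norm does not change when the origin is moved. The same argument therefore applies at every point, with the same constants and to the same one-dimensional solution space. So $z$ never vanishes and the estimates hold uniformly. Cauchy's inequality on the narrower strip gives the second part of (5). Integrating $m_w$ gives the bound on $|u_w|$, and the equation gives the rest of (6). ∎

By (5), $|u_w(y)|\le e^{\Gamma_\kappa|x-y|}|u_w(x)|$ for a constant $\Gamma_\kappa$. On $\Theta_0$, write $u_w$ for the solutions belonging to $L$ and $v_w$ for those belonging to $L^*$. Differentiating the equations gives $|u_w^{(i)}|\le C_w|u_w|$ for $i\le6$ and $|v_w^{(i)}|\le C_w|v_w|$ for $i\le4$. Consider the $3\times3$ matrix with rows

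$$\big(u_w''/u_w,\ \ u_w'/u_w,\ \ Ju_w/u_w-1\big),\qquad w=\kappa+1+\mathrm ij\zeta,\quad j=1,2,3. \tag{7}$$

After the columns are multiplied by $a\zeta^{-2}$, $\sqrt a\zeta^{-1}$ and $1$, the rows converge uniformly to $(-j^2,\mathrm ij,-1)$ as $\zeta\to\infty$. Hence for each large $\zeta$ the inverse of (7) exists and is bounded in $C^3$.

**Lemma A3.** *Let $L$ satisfy Assumption 1. Let $F_w(x)$ be analytic in $w\in\Omega$, with $|F_w|\le C_we^{(\kappa-3)|\xi|}|u_w|$ for a locally bounded $C_w$, and suppose $PF_w=e^{\Delta w^2}F_w$. Then there is $C$ such that, for $w=\kappa+1+\mathrm i\zeta$ and all large $\zeta$:*

*(i) $F_w/u_w=O(e^{C|x|/\zeta})$ as $|x|\to\infty$;*

*(ii) if $F_w/u_w=O(e^{c|x|})$ for every $c>0$, then $F_w$ is a multiple of $u_w$.*

**Proof.** Take $\phi=\log(\rho W)$, so that $F_w$ is analytic with values in $L^2_\phi$. The orbit $t\mapsto e^{-w^2t}e^{tL}F_w$ is continuous and has period $\Delta$. Its Fourier coefficients are

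$$F_{w,j}=\frac1\Delta\int_0^\Delta e^{-(w^2+2\pi\mathrm ij/\Delta)t}e^{tL}F_w\,\mathrm dt.$$

They are analytic in $w$, lie in $H^2_\phi$, and satisfy $LF_{w,j}=(w^2+2\pi\mathrm ij/\Delta)F_{w,j}$.

Fix a disc in $\Omega$. The spectrum of $L$ on $L^2_\phi$ lies in a sector opening to the left. So there is $j_0$ such that $w^2+2\pi\mathrm ij/\Delta$ is outside the spectrum for all $w$ in the disc and $|j|>j_0$. For these $j$, $F_{w,j}$ vanishes on the disc and therefore on all of $\Omega$.

For large $\zeta$ and $|j|\le j_0$, the square root $w_j$ of $w^2+2\pi\mathrm ij/\Delta$ nearest to $w$ lies in $\Omega$. Elements of $H^2_\phi$ are $O(\rho W)$, so Lemma A2 gives

$$F_w=\sum_{|j|\le j_0}c_j(w)u_{w_j}.$$

Now $w_j-w_{j-1}=2\pi\mathrm i/[\Delta(w_j+w_{j-1})]=\pi(\Delta\zeta)^{-1}(1+O(\zeta^{-1}))$. By (5), uniformly in $\xi$,

$$\log|u_{w_j}/u_{w_{j-1}}|=\frac{\pi\xi}{\Delta\zeta}\big(1+O(\zeta^{-1})\big).$$

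This proves (i). The largest index with $c_j\ne0$ dominates the sum as $\xi\to+\infty$, and the smallest dominates as $\xi\to-\infty$. If the former is positive or the latter negative, $F_w/u_w$ grows exponentially. This proves (ii). ∎

**Proof of Theorem 1.** Take $\kappa=3$ and $F_w=Du_w=(\tilde L-w^2)u_w$. Since $P=\tilde P$ commutes with $\tilde L$ and $Pu_w=e^{\Delta w^2}u_w$, we have $PF_w=e^{\Delta w^2}F_w$. By (6), $F_w/u_w$ is bounded in $x$. Lemma A3(ii) gives $Du_w=c(w)u_w$ along a vertical ray.

It follows that $\tilde Pu_w=e^{\Delta(w^2+c(w))}u_w$, so $c(w)\in(2\pi\mathrm i/\Delta)\mathbb Z$. Being continuous, $c(w)$ is a constant $c$. Thus

$$\delta a\,\frac{u_w''}{u_w}+\delta b\,\frac{u_w'}{u_w}-\delta\lambda+O(|w|^{-1})=c.$$

Letting $|w|\to\infty$ and using (6) gives in turn $\delta a=0$, $\delta b=0$ and $-\delta\lambda=c$. The left side of the last equality is real and the right side is imaginary, so both vanish.

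In the Gaussian case we are left with $\lambda(\tilde J-J)u_w=0$. The function $(\tilde J-J)u_w$ is real analytic, so it vanishes identically. Suppose $\tilde\tau>\tau$, the other case being symmetric. Injectivity of $J$ gives $J_1u_w=u_w$, where $J_1$ is convolution with $\mathcal N(0,\tilde\tau-\tau)$. This contradicts (6). ∎

We now make Theorem 1 quantitative. Fix $\eta\in[0,1]$ and put $\omega(\ell)=\sqrt\ell+\eta$. For an integer $m$ let $U_m=(m-1,m+1]$ and

$$\|f\|_{0,m}=\sup_{I\subset U_m}\frac{|\int_If|}{\omega(|I|)},\qquad\|f\|_{j,m}=\inf\{\|g\|_{0,m}:g^{(j)}=f\text{ on }U_m\},$$

where $I$ ranges over intervals and $j\le2$. With constants independent of $\eta$,

$$\|f'\|_{j+1,m}\le\|f\|_{j,m},\qquad\|f\|_{j+1,m}\le C\|f\|_{j,m},\qquad \|f\|_{0,m}\le C\sup_{U_m}|f|,$$

$$\|\psi f\|_{j,m}\le C\|\psi\|_{C^{j+1}(U_m)}\|f\|_{j,m},\qquad\Big|\int\psi f\Big|\le C\sum_m\|\psi\|_{H^3(U_m)}\|f\|_{2,m}. \tag{8}$$

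The first line is immediate on taking primitives. The product rule follows from integration by parts for $j=0$, and then from $\psi g'=(\psi g)'-\psi'g$ and $\psi g''=(\psi g)''-2(\psi'g)'+\psi''g$. The last bound follows from a partition of unity and three integrations by parts.

**Lemma A4.** *For every $\Gamma_0>0$ there are $\Gamma_1$ and $C$, independent of $\eta$, with the following property. Suppose $\theta,\tilde\theta\in\Theta_0$ and*

$$\Big|\int_I\int_{I'}\delta p\Big|\le d\,\omega(|I|\wedge|I'|)\,e^{\Gamma_0|m|-\Gamma_1|m-m'|} \tag{9}$$

*for all $m,m'$ and all intervals $I\subset U_m$, $I'\subset U_{m'}$. Then*

$$e_m:=|\delta\tau|+\|\delta a\|_{2,m}+\|\delta b\|_{2,m}+\|\delta\lambda\|_{2,m}\le Cd\,e^{\Gamma_0|m|}, \tag{10}$$

$$\|\delta a\|_{1,0}+\|\delta a'-\delta b\|_{1,0}\le Cd. \tag{11}$$

**Proof.** Choose $\kappa$ so that $\Gamma_0|x|\le(\kappa-3)|\xi|$ throughout $\Theta_0$, and take $\Gamma_1>\Gamma_0+\Gamma_\kappa$.

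*Step 1: a commutation identity.* As in Hansen and Scheinkman (1995), we use $\tilde P\tilde L=\tilde L\tilde P$. For $u=u_w$ it gives

$$e^{\Delta w^2}Du-PDu=\delta P\,\tilde Lu-\tilde L\,\delta Pu. \tag{12}$$

Suppose $|f|+|f'|\le e^{\Gamma_\kappa|x|}$. Integrating by parts on each unit interval and using (9) gives

$$\|\delta Pf\|_{0,m}+\|\delta P^*f\|_{0,m}\le Cd\,e^{(\Gamma_0+\Gamma_\kappa)|m|}.$$

Apply this to $u$ and $\tilde Lu$. The local terms of $\tilde L\,\delta Pu$ are bounded by (8), and its jump term by one more integration by parts against the Gaussian kernel. The transposed identity is treated in the same way. For fixed $w$ and $m$ we obtain

$$\|e^{\Delta w^2}Du_w-PDu_w\|_{2,m}+\|e^{\Delta w^2}D^*v_w-P^*D^*v_w\|_{2,m}\le C_{w,m}\,d. \tag{13}$$

*Step 2: a limiting perturbation.* Suppose (10) fails. Then there is a sequence of pairs along which $d/\max_me_me^{-\Gamma_0|m|}\to0$. The maximum is attained because $e_m$ is bounded. Translate each pair so that the maximizer $m_*$ becomes $0$, and replace $d$ by $de^{\Gamma_0|m_*|}$. Then (9) still holds, and

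$$e_m\le e_0e^{\Gamma_0|m|},\qquad d/e_0\to0.$$

Along a subsequence both parameters converge in $\Theta_0$. Since $d\to0$, the two limits have the same transition density by Lemma A1(iii). By Theorem 1 they coincide. Denote objects belonging to the common limit by a superscript $\infty$.

By (8), along a further subsequence $(\delta a,\delta b,\delta\lambda,\delta\tau)/e_0$ converges to a limit $(\dot a,\dot b,\dot\lambda,\dot\tau)$. The first three components converge weakly as functionals on $H^3_\phi$, with $\phi=-(\Gamma_0+1)|x|$. For each $w$, the solutions $u_w$ are locally bounded in $C^6$. By the uniqueness in Lemma A2, they converge to $u_w^\infty$ locally uniformly with five derivatives. Since

$$Du=\delta a\,u''+\delta b\,u'+\delta\lambda\,(Ju-u)+\tilde\lambda(\tilde J-J)u,$$

the quotient $Du_w/e_0$ converges as a distribution to

$$F_w=\dot a\,u''+\dot b\,u'+\dot\lambda\,(J^\infty u-u)+\dot\tau\lambda^\infty\dot J^\infty u,\qquad u=u_w^\infty. \tag{14}$$

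By Lemma A1(iii), $PDu_w/e_0$ converges locally uniformly to the continuous function $P^\infty F_w$. By (8) and Lemma A1(ii), this function is $O(e^{\Gamma_0|x|}|u_w^\infty|)$. Dividing (13) by $e_0$ yields $P^\infty F_w=e^{\Delta w^2}F_w$. Inverting (7) now shows that $\dot a,\dot b,\dot\lambda$ are continuous functions of order $O(e^{\Gamma_0|x|})$.

The limit $(\dot a,\dot b,\dot\lambda,\dot\tau)$ is not zero. Otherwise $\delta\tau/e_0\to0$ and $PDu_w/e_0\to0$ uniformly on $U_0$. Then (13) would give $\|Du_w\|_{2,0}/e_0\to0$. Inverting (7) and using (8) would give $e_0/e_0\to0$.

*Step 3: the limit vanishes.* Lemma A3 applies to (14). Use part (i) at the three points in (7), with $\zeta$ arbitrarily large. It shows that $\dot a,\dot b,\dot\lambda$ are $O(e^{c|x|})$ for every $c>0$. The same is then true of $F_w/u_w^\infty$, and part (ii) gives $F_w=c(w)u_w^\infty$ along a vertical ray.

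For $\psi\in C_c^\infty$ we have the identity

$$\int\psi\,\delta Pu_w=\int_0^\Delta e^{(\Delta-t)w^2}\Big[\int(e^{t\tilde L^*}\psi)\,Du_w\Big]\mathrm dt.$$

The left side is $O(d)$. Divide by $e_0$ and pass to the limit by Lemma A1(iii). The result is $0=\Delta e^{\Delta w^2}c(w)\int\psi u_w^\infty$, so $F_w=0$. Letting $|w|\to\infty$ in (14) and using (6) gives $\dot a=\dot b=\dot\lambda=0$. Since $\lambda^\infty>0$ and $\dot J^\infty u=J^\infty u''/2\not\equiv0$, also $\dot\tau=0$. This contradicts Step 2 and proves (10).

*Step 4: proof of (11).* For $v=v_w$,

$$D^*v=[(\delta a\,v)'-\delta b\,v]'-\delta\lambda\,v+J(\delta\lambda\,v)+(\tilde J-J)(\tilde\lambda v).$$

By (10) and (8), the last three terms are $O(d)$ in $\|\cdot\|_{2,0}$. So is $P^*D^*v(y)=\int v\,D[p(\cdot,y)]$, by Lemma A1(ii). Hence (13) gives $\|Q'\|_{2,0}\le Cd$, where

$$Q=(\delta a\,v)'-\delta b\,v=(\delta a'-\delta b)\,v+\delta a\,v'.$$

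Thus $Q=g'+\text{const}$ on $U_0$ with $\|g\|_{0,0}\le Cd$. Integrating against a fixed smooth bump and using (10) shows that the constant is $O(d)$. So $\|Q\|_{1,0}\le Cd$. By (6), for two values of $w$ far enough apart, the matrix with rows $(v_w,v_w')$ has an inverse bounded in $C^2(U_0)$. Then (8) gives (11). ∎

**Lemma A5.** *Under Assumption 2 there are a constant $\Gamma_0$ and an event of probability at least $1-1/n$ on which, for every $\Gamma_1$, the pair $(\theta,\widehat\theta)$ satisfies (9) with $\eta=\epsilon^{1/4}$ and $d=C_{\Gamma_1}\sqrt\epsilon$.*

**Proof.** Write $\ell=\log n$ and $E=E_\theta$. For $|t|\le1$, the variable $\exp\{t(Z-E)-t^2E\}$ is the terminal value of a supermartingale starting at one. Apply Markov's inequality for $t=\pm2^{-j}$, $0\le j\le\log_2n$, and for the $O(n^8)$ pairs in $\mathcal I_n$. With probability at least $1-1/n$ we get $|Z-E|\le C(\sqrt{E\ell}+\ell)$, and hence $|\sqrt Z-\sqrt E|\le C\sqrt\ell$, for all pairs. By (3) the last bound also holds with $E_{\widehat\theta}$. Therefore

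$$|Z-E|+|E_{\widehat\theta}-E|\le C(\sqrt{E\ell}+\ell). \tag{15}$$

Let $N(I)$ count the $X_0,\dots,X_{n-1}$ in $I$, and put $S_m=N(U_m)+\ell$ and $\pi_n(x)=\sum_{i<n}p(X_i,x)$. Then $|N(I)-Z(\mathbb R,I)|\le1$ and $E(\mathbb R,I)=\int_I\pi_n$. The lower bound on $p$ gives $E(U_m,U_{m\pm1})\ge cN(U_m)$. By (15), neighbouring $S_m$ are comparable within $[-n,n]$. Since also $1\le S_m\le2n$, there is $\Gamma_0\ge2$ with

$$S_{m'}\le e^{\Gamma_0|m-m'|}S_m\qquad(|m|\le n/2,\ m'\in\mathbb Z). \tag{16}$$

Suppose $|m|\le n/2$, $|m'|<n$ and $N(U_m)\ge\ell$. By Lemma A1(ii) and (16),

$$cS_m\le\pi_n,\qquad\pi_n+|\pi_n'|\le CS_m\qquad\text{on }U_m.$$

Take $I\subset U_m$ and $I'\subset U_{m'}$ in $\mathcal I_n$. Put $F(x)=\int_{I'}\delta p(x,y)\mathrm dy$ and $q=|I'|e^{-2\Gamma_1|m-m'|}$. By (4), $|F|+|F'|\le Cq$ on $U_m$ and $E(I,I')\le CqN(I)$. By (15), $N(I)\le C(S_m|I|+\ell)$, and therefore

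$$\Big|\sum_{i<n}1_I(X_i)F(X_i)\Big|=|E_{\widehat\theta}-E|(I,I')\le C\big(\sqrt{qS_m|I|\ell}+\ell\big).$$

Also by (15), $|N(I_1)-\int_{I_1}\pi_n|\le C(\sqrt{S_m|I|\ell}+\ell)$ for all grid intervals $I_1\subset I$. Replace $F$ by a step function on the grid, at a cost $O(1)$, and sum by parts. This shows that $|\int_IF\pi_n|$ obeys the bound in the last display. Rounding endpoints to the grid also costs $O(1)$, so the bound extends to all intervals $I$ and $I'$. Integration by parts against $1/\pi_n$, with $\ell/S_m\le\epsilon e^{\Gamma_0|m|}$, then gives

$$\Big|\int_I\int_{I'}\delta p\Big|\le Ce^{\Gamma_0|m|}\Big(\sqrt{\epsilon|I||I'|}\,e^{-\Gamma_1|m-m'|}+\epsilon\Big).$$

In the excluded cases this follows directly from (4), because either $\epsilon e^{\Gamma_0|m|}\ge1/2$ or $|m-m'|\ge n/2$. By (4) the left side is also at most $Ce^{-4\Gamma_1|m-m'|}$. The inequality $\min(\epsilon,e^{-4\Gamma_1|m-m'|})\le\epsilon^{3/4}e^{-\Gamma_1|m-m'|}$ completes the proof. ∎

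**Proof of Theorem 2.** Work on the event of Lemma A5. Then (10) and (11) hold with $d=C\sqrt\epsilon$, which gives the bound for $\tau$. It is enough to bound the functions on $[-1/2,1/2]$, since finitely many integer translates cover $[-A,A]$ and translation changes $d$ by a constant factor.

Suppose $f$ is bounded in $C^\alpha(U_0)$, $\alpha\ge1$, and $\|f\|_{j,0}\le C\sqrt\epsilon$. Convolve $f$ with a smooth kernel of bandwidth $h\le1$ and order at least $\alpha$. Integration by parts gives $|f|\le C(h^\alpha+\sqrt\epsilon\,\omega(h)h^{-j-1})$ on $[-1/2,1/2]$. For $h=\epsilon^{1/(2\alpha+2j+1)}$ we have $\omega(h)\le2\sqrt h$, so

$$|f|\le C\epsilon^{\alpha/(2\alpha+2j+1)}. \tag{17}$$

Taking $f=\delta\lambda$ and $(\alpha,j)=(\nu,2)$ gives the bound for $\lambda$.

Suppose $s\ge r+1$. Apply (17) to $\delta a$ with $(s,1)$, to $\delta a'$ with $(s-1,2)$, and to $\delta b-\delta a'$ with $(r,1)$. These give the bounds for $\sigma^2$ and $\mu$.

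Suppose $s<r+1$. Applying (17) to $\delta b$ with $(r,2)$ gives the bound for $\mu$. By (10), $\delta b$ has a primitive $B$ with $\|B\|_{1,0}\le Cd$, and $B$ is bounded in $C^{r+1}(U_0)$. So $|B|\le C\epsilon^{s_*/(2s_*+3)}$. By (11), $\delta a-B=g+\text{const}$ with $\|g\|_{0,0}\le Cd$, and integration against a fixed bump shows that the constant is $O(d)$. Applying (17) with $(s,0)$ gives $|\delta a-B|\le C\epsilon^{s/(2s+1)}$. The bound for $\sigma^2$ follows. ∎

For the lower bounds let $\theta_0$ have $\sigma^2=\lambda=\tau=1$ and $\mu(x)=-\tanh x$. For large $M$ it satisfies the constraints of $\Theta_{mr}$ with room to spare. For smooth $g$ supported in $[-1/2,1/2]$, consider the perturbations

$$\text{(a) }\delta a=g;\qquad\text{(b) }\delta a=g',\ \delta b=g'';\qquad\text{(c) }\delta b=g';\qquad\text{(d) }\delta\lambda=g''.$$

**Lemma A6.** *If the perturbed parameter lies in $\Theta$, then $\iint(\delta p)^2/p_0\le C\|g\|_2^2$ in each case.*

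**Proof.** For an integer $R\ge1$ let $\Gamma=\pm\sqrt{2\log R}$, and denote conjugation $e^{-\Gamma x}(\cdot)e^{\Gamma x}$ by a subscript $\Gamma$. On $L^2$ we have $\|J_\Gamma\|\le R$. Put $T=C_1R-L_\Gamma$ for the perturbed model, and define $T_0$ likewise. For large $C_1$,

$$\operatorname{Re}\langle Tf,f\rangle\ge c(\|f'\|_2^2+R\|f\|_2^2)\ge c'|\operatorname{Im}\langle Tf,f\rangle|.$$

So $T$ and $T_0$ are sectorial uniformly in $R$. Solving for $f''$ shows that their inverses, and those of their transposes, are uniformly bounded from $L^2$ to $H^2$. In the contour integral for $e^{-\Delta T}-e^{-\Delta T_0}$ write

$$(z-T)^{-1}-(z-T_0)^{-1}=-\,T(z-T)^{-1}\cdot T^{-1}D_\Gamma T_0^{-1}\cdot T_0(z-T_0)^{-1}.$$

The outer factors are bounded on the contour. In Hilbert–Schmidt norm this gives

$$\|\delta P_\Gamma\|_{HS}\le e^{CR}\|T^{-1}D_\Gamma T_0^{-1}\|_{HS}.$$

In the four cases $\int\psi\,Df$ equals, respectively,

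$$\int g\,\psi f'',\qquad\int g\,(\psi'f')',\qquad-\int g\,(\psi f')',\qquad\int g\,[\psi(Jf-f)]''.$$

Each resulting term has at most two derivatives on one factor and at most one on the other. Conjugation preserves this and introduces only powers of $\Gamma$ and the operator $J_\Gamma$. An operator bounded from $L^2$ to $H^1\subset L^\infty$, followed by multiplication by $g$, has Hilbert–Schmidt norm $O(\|g\|_2)$. Hence $\|\delta P_\Gamma\|_{HS}\le e^{CR}\|g\|_2$. The kernel of $\delta P_\Gamma$ is $\delta p(x,y)e^{\Gamma(y-x)}$, so

$$\iint_{R-1\le|x-y|<R}(\delta p)^2\le\|g\|_2^2\exp\big(CR-2R\sqrt{2\log R}\big). \tag{18}$$

Now let $R\ge2$, $|x-y|<R$ and $j=\lceil R/\sqrt{2\log R}\rceil$. Under $\theta_0$ there are exactly $j$ jumps before time $\Delta/2$ with probability at least $e^{-Cj}j^{-j}$. Given this, the Brownian and jump parts add up to a $\mathcal N(0,j+\Delta/2)$ variable. It is within one of $y-x$ with probability at least $cj^{-1/2}e^{-R^2/(2j)}$. The drift moves the process by at most $\Delta/2$. Applying the lower bound of Lemma A1(ii) to the remaining half step gives

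$$p_0(x,y)\ge\exp\big(-CR-R\sqrt{2\log R}\big).$$

This also holds for $R=1$. Divide (18) by this bound and sum over $R$. ∎

**Proof of Theorem 3.** *Upper bounds.* On $\Theta_{mr}$, the function $f(x)=x^2$ satisfies $Lf=\sigma^2+2x\mu+\lambda\tau\le C-c|x|$. Increments over times at most $\Delta$ have bounded absolute mean. Dynkin's formula therefore gives $\sum_{i<n}\mathrm E|X_i|\le Cn$. With probability at least $1-C/R$, half of the observations lie in $[-R,R]$, and then (16) gives $S_0\ge c_Rn$ on the event of Lemma A5. Thus $\epsilon=O_p(\log n/n)$ uniformly, and Theorem 2 gives the upper bounds in (i).

For (ii), minimize (3) over the parameters with the known components. Then $\delta b=0$, and the last step in the proof of Theorem 2 applies with $B=0$, whatever the value of $r$.

*Lower bounds.* Fix a nonzero $\psi\in C_c^\infty(0,1)$. Given $\alpha$, put $h=(\log n/n)^{1/(2\alpha+1)}$. Take $\lfloor1/h\rfloor$ functions $g_i=ch^\alpha\psi((\cdot-x_i)/h)$ with disjoint supports in $[-1/2,1/2]$, and use them as follows.

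| Case | $\alpha$ | Separation | Exponent of $\log n/n$ |
|---|---|---|---|
| (a) | $s$ | $h^s$ in $\sigma^2$ | $s/(2s+1)$ |
| (b) | $s_*+1$ | $h^{s_*}$ in $\sigma^2$ | $s_*/(2s_*+3)$ |
| (b) | $s_*+1$ | $h^{s_*-1}$ in $\mu$ | $(s_*-1)/(2s_*+3)$ |
| (c) | $r+1$ | $h^r$ in $\mu$ | $r/(2r+3)$ |
| (d) | $\nu+2$ | $h^\nu$ in $\lambda$ | $\nu/(2\nu+5)$ |

For small $c$ all these alternatives lie in $\Theta_{mr}$. In case (b) this uses $s_*\ge s$ and $s_*-1\ge r$. Every observation has a bounded density, by (4) and the assumption on $X_0$. By the chain rule and Lemma A6, the Kullback–Leibler divergence of each alternative from $\theta_0$ is at most $Cn\|g_i\|_2^2\le C'c^2\log n$.

For small $c$ this is less than one tenth of the logarithm of the number of alternatives. Under this condition, Theorem 2.5 of Tsybakov (2009) states that every estimator errs by at least half the pairwise separation, with probability bounded away from zero, under one of the hypotheses. This proves the lower bounds in (i).

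Case (a) leaves $\mu$, $\lambda$ and $\tau$ unchanged, so it also gives the lower bound in (ii). Finally, $s_*/(2s_*+3)\ge s/(2s+1)$ if and only if $s_*\ge3s$, which is the condition $r\ge3s-1$. ∎
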